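\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}
\def\M{{\mathcal M}}
\def\1{{\mathbf 1}}

\begin{document}

\title{Deviation inequalities for contractive processes with time-varying memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider contractive infinite memory processes whose Lipschitz coefficients change arbitrarily with time inside a given class of nonincreasing sequences. We determine when the classical inequalities for separately Lipschitz functions remain valid. The answer involves an explicit index $h\in[0,1)$, which measures the mass escaping to remote lags. McDiarmid's inequality holds if and only if $h<1/2$. The Fuk-Nagaev, von Bahr-Esseen and Rosenthal inequalities of order $p$ hold if and only if $ph<1$. Bernstein's inequality holds if and only if the class has a summable envelope. For every infinite family of sliding windows of total weight $\rho<1/2$, however sparse, the best McDiarmid constant is $1/(1-2\rho)$. As an application, we show that the classical elephant random walk has the heaviest large deviations among walks with fading memory of the same weight.
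\end{abstract}

\section{Introduction}

A contraction condition is one of the simplest ways to carry concentration inequalities from independent data over to time series. In the infinite memory models of Doukhan and Wintenberger \cite{DW08}, a change in the observation at lag $i$ affects the next observation with a coefficient $a_i$, and $\sum_i a_i<1$. Doukhan and Fan \cite{DF24} proved that separately Lipschitz functions of such processes satisfy the classical deviation and moment inequalities, with the same orders as for independent variables.

Their maps may change with time, but the coefficients $a_i$ may not. One of their examples, the generalized elephant random walk, shows that this restriction matters. At time $n$ it gives the weight $\rho/(n-1)$ to each past step. It is therefore contractive at every time, and yet it can be superdiffusive when $\rho\ge 1/2$. Coefficients also move whenever a model uses a moving average of varying length, or exponential smoothing with a varying discount factor. This leads to the following question.

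\medskip
\emph{For which classes $\A$ of contractive coefficient sequences do the inequalities survive, if the process may use any member of $\A$ at any time?}
\medskip

We answer it for all classes of \emph{fading} sequences, those with $a_1\ge a_2\ge\cdots$. The relevant quantity is
\begin{equation}\label{index}
h=\lim_{L\to\infty}\ \sup_{a\in\A}\ \frac{\sum_{i>L}a_i}{1-\sum_{i\le L}a_i}.
\end{equation}
McDiarmid's inequality survives exactly when $h<1/2$, and the Fuk-Nagaev, von Bahr-Esseen and Rosenthal inequalities of order $p$ exactly when $ph<1$. These conditions are necessary for every class, fading or not. Thus the critical value $1/2$ is not special to uniform recall of the whole past. It is the worst-case threshold for every infinite set of window lengths and for every set of discount factors accumulating at $1$.

Several earlier works are close to ours. Markov models are treated in \cite{DF15,DDF19}, and with a time-dependent contraction constant in \cite{FAD22}. Infinite memory with fixed coefficients is studied in \cite{BB05,CGT23,DF24,AD26}. For general triangular arrays of coefficients, Kontorovich and Raginsky \cite{KR16} and Li \cite{L26} give Gaussian bounds in terms of the resolvent of an interdependence matrix. Our starting point is of the same kind, and our contribution is to estimate this resolvent sharply from both sides. For elephant walks \cite{ST04}, limit theorems are known for regularly varying memory \cite{BL24,MM25} and for a recent window proportional to time \cite{HX26}. Wang and Yang \cite{WY27} locate the phase boundary when the rescaled recall law has a limiting density, and also bound it in terms of the largest recall probability. Here the dynamics may be nonlinear, and we assume nothing about the scale of the memory or its regularity in time.

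Section \ref{sec2} describes the model. Section \ref{sec3} contains the main theorem, which compares the influences of the innovations with Pareto laws. Deviation and moment inequalities follow in Sections \ref{sec4} and \ref{sec5}, and applications in Section \ref{sec6}. The longer proofs are in the Appendix.

\section{Iterated random functions with time-varying memory}\label{sec2}

\subsection{The model}

A \emph{profile} is a nonnegative sequence $a=(a_i)_{i\ge1}$, and its mass is $|a|=\sum_ia_i$. It is \emph{fading} if it is nonincreasing. A \emph{class} is a nonempty set $\A$ of profiles such that
$$\rho:=\sup_{a\in\A}|a|<1 .$$
A class is fading if all its members are. Its \emph{envelope} is $\bar a_i=\sup_{a\in\A}a_i$, and its \emph{index} $h$ is given by \eqref{index}. The ratio in \eqref{index} equals $1-(1-|a|)/(1-\sum_{i\le L}a_i)$, which is nonincreasing in $L$. So the limit exists, and $0\le h\le\rho$. A \emph{schedule} is a deterministic choice of a profile $(a_{n,i})_{i\ge1}\in\A$ for each time $n\ge1$.

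Let $(\mathcal X,d)$ be a complete separable metric space. Let $(\varepsilon_n)_{n\ge1}$ be independent variables with values in a measurable space $\mathcal Y$; their laws may differ. Starting from deterministic values $(X_i)_{i\le0}$, put
\begin{equation}\label{model}
X_n=F_n\big((X_{n-i})_{i\ge1};\varepsilon_n\big),\qquad n\ge1 .
\end{equation}
All pasts considered below agree with the given values at times $i\le0$, so that $F_n$ is in effect a measurable map on $\mathcal X^{n-1}\times\mathcal Y$. We call $(X_n)$ an \emph{$\A$-process} if, for some schedule and some measurable $\delta:\mathcal Y^2\to[0,\infty)$,
\begin{align}
\E\, d\big(F_n(x;\varepsilon_n),F_n(x';\varepsilon_n)\big)&\le\sum_{i\ge1}a_{n,i}\,d(x_i,x_i'),\label{contract}\\
d\big(F_n(x;y),F_n(x;y')\big)&\le\delta(y,y'),\label{noise}
\end{align}
and if the dominating variables
$$G_k=\int\delta(\varepsilon_k,y)\,P_{\varepsilon_k}(dy)$$
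are integrable. When $\A$ has one element, \eqref{contract} and \eqref{noise} are the two main conditions of \cite{DF24}. When $\mathcal X$ is bounded, \eqref{noise} holds with $\delta$ equal to its diameter.

\subsection{Examples}\label{examples}

\begin{enumerate}
\item \emph{The linear model.} Every schedule is realized by the real process
\begin{equation}\label{linear}
X_n=\sum_{i=1}^{n-1}a_{n,i}X_{n-i}+\varepsilon_n,\qquad\delta(y,y')=|y-y'| .
\end{equation}
It will supply our counterexamples.

\item \emph{Generalized elephant random walks.} At time $n\ge2$, with probability $\rho$, the walker recalls a uniformly chosen past step and repeats it with a random sign. Otherwise it draws a fresh step in $[-1,1]$. Then
\begin{equation}\label{elephant}
a_{n,i}=\frac{\rho}{n-1}\1_{\{i\le n-1\}},\qquad h=\rho .
\end{equation}
This model is listed in \cite[Section 2.2]{DF24}. However, the smallest admissible time-independent coefficients are $\rho/i$. They are not summable, so the results of that paper do not apply to it.

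\item \emph{Mean field models.} Let $r$ be $\rho$-Lipschitz and
$$X_n=r\Big(\frac1{m_n}\sum_{i=1}^{m_n}X_{n-i}\Big)+\varepsilon_n,$$
with window lengths $m_n$ in a set $\mathcal N$. Then $h=\rho$ if $\mathcal N$ is infinite, and $h=0$ otherwise. With the weights $(1-\lambda)\lambda^{i-1}$ in place of a window, $h=\rho$ if the allowed values of $\lambda$ accumulate at $1$, and $h=0$ otherwise.

\item \emph{Partly remote memory.} Suppose that all profiles have mass $\rho$, and let $\beta=\lim_L\sup_{a\in\A}\sum_{i>L}a_i$. Then $h=\beta/(1-\rho+\beta)$, and $ph<1$ means $\rho+(p-1)\beta<1$. In other words, remote mass must be counted $p$ times in the contraction condition.

\item \emph{Slowly vanishing windows.} The profiles $(2m\ln(m+2))^{-1}\1_{\{i\le m\}}$, $m\ge1$, form a fading class with $h=0$ whose envelope is not summable.
\end{enumerate}

\section{Separately Lipschitz functions}\label{sec3}

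Throughout, $f:\mathcal X^n\to\R$ satisfies $|f(x)-f(x')|\le\sum_{k\le n}d(x_k,x_k')$, and
$$S_n=f(X_1,\dots,X_n)-\E f(X_1,\dots,X_n).$$
With $\F_k=\sigma(\varepsilon_1,\dots,\varepsilon_k)$ and $d_k=\E[S_n|\F_k]-\E[S_n|\F_{k-1}]$, we have $S_n=d_1+\dots+d_n$. The \emph{influences} of a schedule are defined backwards by
\begin{equation}\label{w}
w_{n,k}=1+\sum_{t=k+1}^na_{t,t-k}\,w_{n,t},\qquad k=n,n-1,\dots,1 .
\end{equation}
Equivalently, $(w_{n,k})_k=(\mathrm{Id}-K^\top)^{-1}\1$, where $K$ is the $n\times n$ matrix with entries $K_{tk}=a_{t,t-k}\1_{\{k<t\}}$. The next statement is the martingale decomposition of \cite{DF15,DF24}, written for time-dependent coefficients; compare \cite{KR16,L26}.

\begin{prop}\label{mart}
For every $\A$-process, $|d_k|\le w_{n,k}G_k$, and $G_k$ is independent of $\F_{k-1}$. If $\delta\le M$, then, given $\F_{k-1}$, the variable $d_k$ lies in an interval of length $Mw_{n,k}$. For the linear model \eqref{linear} with centered noise and $f(x)=x_1+\dots+x_n$,
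\begin{equation}\label{linsum}
S_n=\sum_{k=1}^nw_{n,k}\,\varepsilon_k .
\end{equation}
\end{prop}

For a single profile, $w_{n,k}\le1/(1-\rho)$. For a general class the influences may be unbounded, and we need their distribution. This is our main result.

\begin{thm}\label{main}
Let $\A$ be a class, and let $\phi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing.
\begin{enumerate}
\item If $\A$ is fading, then for every schedule, every $n$ and every $I\subset\{1,\dots,n\}$,
\begin{equation}\label{up1}
\sum_{k\in I}w_{n,k}\le\frac{|I|^{1-\rho}n^\rho}{1-\rho},\qquad
\frac1n\sum_{k=1}^n\phi(w_{n,k})\le\int_0^1\phi(s^{-\rho})\,ds .
\end{equation}
\item If $\A$ is fading and $\theta\in(h,1)$, there is $C_\theta<\infty$, depending only on $\A$ and $\theta$, such that for every schedule, every $n$ and every $I$,
\begin{equation}\label{up2}
\sum_{k\in I}w_{n,k}\le C_\theta\frac{|I|^{1-\theta}n^\theta}{1-\theta},\qquad
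\frac1n\sum_{k=1}^n\phi(w_{n,k})\le\int_0^1\phi(C_\theta s^{-\theta})\,ds .
\end{equation}
\item Whether or not $\A$ is fading, there is a schedule such that
\begin{equation}\label{low}
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\phi(w_{n,k})\ge\int_0^1\phi(s^{-h})\,ds .
\end{equation}
The integral may be infinite.
\item Whether or not $\A$ is fading, $w_{n,k}$ is bounded uniformly in $n$, $k$ and the schedule if and only if $\sum_i\bar a_i<\infty$.
\end{enumerate}
\end{thm}

For $p\ge1$, let $\Gamma_p$ be the supremum of $n^{-1}\sum_{k\le n}w_{n,k}^p$ over all $n$ and all schedules. Taking $\phi(x)=x^p$ gives the following.

\begin{cor}\label{gamma}
For every class, $\Gamma_p=\infty$ if $ph\ge1$, and $\Gamma_p\ge1/(1-ph)$ otherwise. For a fading class, $\Gamma_p<\infty$ if and only if $ph<1$, and $\Gamma_p\le1/(1-p\rho)$ whenever $p\rho<1$.
\end{cor}

\begin{rem}
The scope of Theorem \ref{main} is as follows.
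\begin{enumerate}
\item For a fading class with $h=\rho$, the integrals in \eqref{up1} and \eqref{low} coincide. The worst case is then known exactly for every $\phi$, and it depends only on $\rho$.
\item The columns of $K$ may have sums of order $\ln n$, so the usual bounds by row and column sums are not enough. For a fading class, the $\ell^2$ maximal inequality gives $\|K\|_{2\to2}\le2\rho$. This yields only $\Gamma_2\le(1-2\rho)^{-2}$ when $\rho<1/2$, and nothing when $h<1/2\le\rho$.
\item Fading cannot be dropped from points 1 and 2. The class of all profiles putting mass $\rho$ on a single lag has $h=\rho$, but it allows $w_{n,1}\ge\rho(n-1)$.
\item Point 3 concerns the worst schedule. A particular schedule can behave better, as proportional windows do \cite{HX26}.
\end{enumerate}
\end{rem}

\section{Deviation inequalities for the functional $S_n$}\label{sec4}

We say that an inequality containing a constant $C$ \emph{holds on $\A$} if one finite $C$ serves for all $\A$-processes, all constants in the stated condition on the noise, and all $n$, $f$ and $x>0$.

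\subsection{McDiarmid inequality}

Under the condition $\delta\le M$, consider
\begin{equation}\label{mcd}
\P(\pm S_n\ge x)\le\exp\Big(-\frac{2x^2}{CnM^2}\Big).
\end{equation}

\begin{prop}\label{pmcd}
For every class, the least admissible constant in \eqref{mcd} is $\Gamma_2$. Hence \eqref{mcd} holds on a fading class if and only if $h<1/2$. On a fading class with $\rho<1/2$ one may take $C=1/(1-2\rho)$, and this is optimal when $h=\rho$.
\end{prop}

When $h\ge1/2$, the failure is visible on a single process. By \eqref{linsum} and \eqref{low}, some linear model with symmetric $\pm1$ noise has $\E S_n^2/n\to\infty$. The next bounds replace \eqref{mcd} at and above the threshold.

\begin{prop}\label{psuper}
Let $\A$ be fading and $\delta\le M$. If $\rho=1/2$, then for all $x>0$,
$$\P(\pm S_n\ge x)\le\exp\Big(-\frac{2x^2}{M^2n(4+\ln n)}\Big).$$
If $\rho>1/2$, then for all $x>0$,
\begin{equation}\label{super}
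\P(\pm S_n\ge Mxn^\rho)\le\exp\big(-c_\rho\,x^{1/(1-\rho)}\big),
\end{equation}
where $c_\rho=4(1-\rho)\big((1-\rho)(2\rho-1)/\rho\big)^{\rho/(1-\rho)}$. For any $\theta\in(\max(h,1/2),1)$, inequality \eqref{super} also holds with $(\rho,M)$ replaced by $(\theta,C_\theta M)$.
\end{prop}

\begin{rem}
The orders in terms of $\rho$ are attained. For the schedule \eqref{elephant},
$$w_{n,k}=\prod_{j=k}^{n-1}(1+\rho/j)\ge(n/k)^\rho .$$
Take symmetric $\pm1$ noise in \eqref{linsum}. If $\rho=1/2$, then $\E S_n^2\ge n\ln n$. For any $\rho$ and $m\le n$, forcing the first $m$ signs gives $\P(S_n\ge m^{1-\rho}n^\rho)\ge2^{-m-1}$. The exponent $1/(1-\rho)$ is also the one found in \cite{GLRS25} for the limit law of the superdiffusive elephant walk.
\end{rem}

\subsection{Bernstein type bound}

Under the condition that $\E G_k^l\le\frac{l!}2VM^{l-2}$ for all $k\le n$ and all integers $l\ge2$, consider
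\begin{equation}\label{bern}
\P(\pm S_n\ge x)\le\exp\Big(-\frac{x^2}{C(nV+Mx)}\Big).
\end{equation}
Applying \cite{DF24} to the envelope gives \eqref{bern} when $\sum_i\bar a_i<1$. The exact condition is weaker.

\begin{prop}\label{pbern}
Inequality \eqref{bern} holds on a class if and only if $\sum_i\bar a_i<\infty$. For every fading class with $\rho<1/2$, the same condition on the noise implies
$$\P(\pm S_n\ge x)\le\exp\bigg(-\frac{x^2}{2\big(nV/(1-2\rho)+xMn^\rho/(1-\rho)\big)}\bigg).$$
\end{prop}

\subsection{Fuk-Nagaev type inequality}

Let $p\ge2$. Under the conditions $\E G_k^2\le V$ and $\E G_k^p\le A$ for $k\le n$, consider
\begin{equation}\label{fn}
\P(|S_n|\ge x)\le\frac{CnA}{x^p}+2\exp\Big(-\frac{x^2}{CnV}\Big).
\end{equation}

\begin{prop}\label{pfn}
Inequality \eqref{fn} holds on a class if and only if $\Gamma_p<\infty$. For a fading class, this means $ph<1$.
\end{prop}

For instance, on the last class of Subsection \ref{examples}, \eqref{mcd} holds and \eqref{fn} holds for every $p$, while \eqref{bern} fails.

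\section{Moment inequalities for the functional $S_n$}\label{sec5}

In this section $\E G_k^p\le A$ for $k\le n$, and $\E G_k^2\le V$ wherever $V$ appears.

\subsection{Marcinkiewicz-Zygmund bound}

\begin{prop}
Let $p\ge2$. The inequality $\|S_n\|_p^2\le CnA^{2/p}$ holds on a class if and only if $\Gamma_2<\infty$, and then $C=(p-1)\Gamma_2$ is admissible. For a fading class, this means $h<1/2$.
\end{prop}

\begin{proof}
Rio's inequality \cite[Theorem 2.1]{R09} states that $\|S_n\|_p^2\le(p-1)\sum_k\|d_k\|_p^2$. With Proposition \ref{mart}, it gives sufficiency. Conversely, take symmetric $\pm1$ noise in \eqref{linsum}. Then $G_k=1$, and $\sum_kw_{n,k}^2=\|S_n\|_2^2\le\|S_n\|_p^2\le Cn$.
\end{proof}

\subsection{von Bahr-Esseen and Rosenthal bounds}

\begin{prop}\label{pros}
Each of the inequalities
\begin{align*}
\E|S_n|^p&\le CnA&&(1<p\le2),\\
\E|S_n|^p&\le C\big((nV)^{p/2}+nA\big)&&(p>2)
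\end{align*}
holds on a class if and only if $\Gamma_p<\infty$. For a fading class, this means $ph<1$.
\end{prop}

\begin{proof}
For $p\le2$, martingale differences satisfy $\E|S_n|^p\le2\sum_k\E|d_k|^p$, see \cite{BE65}. For $p>2$, see \cite{B73}, they satisfy
$$\E|S_n|^p\le C(p)\Big(\E\Big(\sum_k\E[d_k^2|\F_{k-1}]\Big)^{p/2}+\sum_k\E|d_k|^p\Big).$$
Since $\Gamma_2\le\Gamma_p$ for $p\ge2$, sufficiency follows from Proposition \ref{mart}.

Conversely, fix $n$ and a schedule. For small $\eta>0$, let $\varepsilon_k$ in \eqref{linsum} take each of the values $\pm1/w_{n,k}$ with probability $\eta w_{n,k}^p/2$, and the value $0$ otherwise. We have $G_k\le|\varepsilon_k|+\E|\varepsilon_k|$. Hence, as $\eta\to0$,
\begin{equation}\label{test}
\E G_k^p\le2^p\eta,\qquad\E G_k^2=O(\eta),\qquad\P(|S_n|\ge1)=\eta\sum_{k=1}^nw_{n,k}^p+O(\eta^2).
\end{equation}
Use $\P(|S_n|\ge1)\le\E|S_n|^p$, divide the assumed inequality by $\eta$, and let $\eta\to0$. This gives $\sum_kw_{n,k}^p\le2^pCn$.
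\end{proof}

\section{Applications}\label{sec6}

\subsection{Application to elephant random walks}

Fix $\rho\in(0,1)$. Consider a walk $T_n=X_1+\dots+X_n$ with steps in $[-1,1]$ such that
\begin{equation}\label{walk}
\E[X_k|X_1,\dots,X_{k-1}]=\sum_{i=1}^{k-1}a_{k,i}X_{k-i}=:b_k,\qquad k\ge1,
\end{equation}
where each profile is fading and has mass at most $\rho$. The \emph{classical elephant} has $\pm1$ steps and the schedule \eqref{elephant}, so it repeats the recalled step with probability $(1+\rho)/2$. In this setting the rearrangement behind Theorem \ref{main} gives the exact Chernoff bound. Put
\begin{equation}\label{Lambda}
\Lambda(t)=-\ln\int_0^1\frac{ds}{\sqrt{1+s^{-2\rho}\sinh^2t}},\qquad t\ge0 .
\end{equation}

\begin{thm}\label{chernoff}
Every such walk satisfies
$$\E e^{\pm tT_n}\le e^{n\Lambda(t)},\qquad n\ge1,\ t\ge0 .$$
For the classical elephant, $\limsup_nn^{-1}\ln\E e^{tT_n}=\Lambda(t)$ for every $t\ge0$.
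\end{thm}

The large deviations of the classical elephant are known through urn models \cite{F17}. The new point is that its exponent bounds every fading memory at every finite time. As $\rho\to0$, the theorem reduces to Hoeffding's bound $(\cosh t)^n$.

Next, let the walker have $\pm1$ steps and recall a uniform time among $k-m_k,\dots,k-1$. It repeats that step with probability $(1+\rho)/2$ and reverses it otherwise. If the recalled time is not positive, it tosses a fair coin.

\begin{prop}\label{pwindow}
If $\rho<1/2$, then $\E T_n^2\le n/(1-2\rho)$ for all $n$ and all sequences $(m_k)$. Let $\rho\ge1/2$, let $\mathcal N$ be any infinite set of positive integers, and let $\ell_k\to\infty$. Then there are $m_k\in\mathcal N$, with $m_k\le\ell_k$ for all large $k$, such that $\E T_n^2/n\to\infty$.
\end{prop}

\begin{proof}
By \eqref{walk}, $T_n=\sum_kw_{n,k}(X_k-b_k)$. The martingale differences $X_k-b_k$ have variances in $[1-\rho^2,1]$. Apply points 1 and 3 of Theorem \ref{main} with $\phi(x)=x^2$. In the last step of the proof of point 3, each finite word of profiles may be repeated as often as we wish. We start the next word only when $\ell_k$ has become permanently larger than its longest window.
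\end{proof}

For $m_k\sim ck$, Hu and Xue \cite{HX26} found the critical repetition probability $(3+\sqrt{1-c})/4$, which tends to $1$ as $c\to0$. Proposition \ref{pwindow} shows that irregular windows bring it back to $3/4$, however slowly they grow, and that no choice of recent windows brings it lower.

\subsection{Application to stochastic gradient Langevin dynamics}

Add to the algorithm studied in \cite[Section 6.1]{DF24} a pull, of strength $\gamma\in(0,1)$, towards an average of recent iterates:
$$\omega_k=(1-\gamma)\big(\omega_{k-1}-\eta\nabla\psi(\omega_{k-1},\zeta_k)\big)+\frac{\gamma}{m_k}\sum_{i=1}^{m_k}\omega_{k-i}+\sigma\xi_k .$$
Here $\omega_i=0$ for $i\le0$, $\sigma>0$, and the pairs $(\zeta_k,\xi_k)$ are i.i.d.\ and square integrable. Assume that $x\mapsto x-\eta\nabla\psi(x,z)$ is $r$-Lipschitz with $r<1$ for every $z$, and that $\nabla\psi$ is Lipschitz in $z$, uniformly in $x$. The profiles $(1-\gamma)r\1_{\{i=1\}}+(\gamma/m)\1_{\{i\le m\}}$, $m\ge1$, form a fading class with
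$$h=\frac{\gamma}{1-(1-\gamma)r}.$$
The recursion is contractive for every $\gamma<1$. By Propositions \ref{pfn} and \ref{pros}, the bounds of order $p$ hold for all window sequences as soon as
$$\gamma<\frac{1-r}{p-r}.$$
This condition cannot be relaxed. For $\psi(x,z)=x^2/2$ on $\R$ and $\eta\in(0,1)$, the algorithm is the linear model \eqref{linear} with $r=1-\eta$. In particular, if $\xi_1$ is not constant and $\gamma\ge\eta/(1+\eta)$, then $\mathrm{Var}(\omega_1+\dots+\omega_n)/n\to\infty$ for some window sequence.

\subsection{Conclusions}

For fading memory that varies with time, the condition $\sum_ia_i<1$ must be supplemented by $ph<1$, and this supplement is exact. For classes that are not fading, $ph<1$ remains necessary but is not sufficient in general. For those classes we have an explicit criterion only in the case of Bernstein's inequality.

\appendix
\section*{Appendix}
\setcounter{section}{1}
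\setcounter{equation}{0}
\setcounter{thm}{0}

\begin{proof}[Proof of Proposition \ref{mart}]
By induction, \eqref{contract}, \eqref{noise} and $\E G_k<\infty$ show that each $X_k$ has a finite first moment. Put $g_n=f$ and
$$g_{k-1}(x_1,\dots,x_{k-1})=\E\,g_k\big(x_1,\dots,x_{k-1},F_k(x_{k-1},x_{k-2},\dots;\varepsilon_k)\big).$$
Then $\E[f(X_1,\dots,X_n)|\F_k]=g_k(X_1,\dots,X_k)$. We claim that $g_k$ is Lipschitz in $x_l$ with constant $c_{k,l}=1+\sum_{t=k+1}^na_{t,t-l}w_{n,t}$. This holds for $k=n$. If it holds for $k$, then $c_{k,k}=w_{n,k}$, and by \eqref{contract} the function $g_{k-1}$ has the constants $c_{k,l}+w_{n,k}a_{k,k-l}=c_{k-1,l}$. The claim follows.

Given $\F_{k-1}$, we therefore have $d_k=\varphi(\varepsilon_k)-\int\varphi\,dP_{\varepsilon_k}$, where $|\varphi(y)-\varphi(y')|\le w_{n,k}\delta(y,y')$ by \eqref{noise}. This proves the assertions on $d_k$. In the linear model $X=(\mathrm{Id}-K)^{-1}\varepsilon$, which gives \eqref{linsum}.
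\end{proof}

Let $u$ be a nonnegative function on $\{1,\dots,n\}$, extended by $0$ to the integers $t\le0$. Write $u_1^*\ge\dots\ge u_n^*$ for its values in decreasing order, and put
$$\M u(t)=\max_{m\ge1}\frac1m\sum_{i=1}^mu(t-i),\qquad1\le t\le n .$$
For a fading profile $a$, summation by parts gives
\begin{equation}\label{abel}
\sum_{i\ge1}a_iu(t-i)=\sum_{m\ge1}(a_m-a_{m+1})\sum_{i=1}^mu(t-i)\le|a|\,\M u(t).
\end{equation}
The first part of the next lemma is a form of the Hardy-Littlewood maximal theorem \cite{HL30}. We include its short proof.

\begin{lem}\label{hl}
\begin{enumerate}
\item For $j\le n$, we have $(\M u)_j^*\le(u_1^*+\dots+u_j^*)/j$.
\item Let $\theta\in[0,1)$ and let $m\ge1$ be an integer. Suppose that $u\le g+\theta\M u$, where $0\le g\le1$ and $\sum_tg(t)\le m$. Then $\sum_tu(t)\le m^{1-\theta}n^\theta/(1-\theta)$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Let $\lambda=(\M u)^*_j$, which we may assume positive. The set $\{t-1:\M u(t)\ge\lambda\}$ has at least $j$ points. Each of them is the right endpoint of an interval of $\{1,\dots,n\}$ on which $u$ has mean at least $\lambda$. Choose such an interval for the largest point, then for the largest point not yet covered, and so on. The chosen intervals are disjoint. Their union has at least $j$ points, and $u$ has mean at least $\lambda$ on it. So the $j$ largest values of $u$ have mean at least $\lambda$.

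2. Put $U_j=u_1^*+\dots+u_j^*$. Summing the hypothesis over the $j$ points where $u$ is largest, and using part 1, we get
$$U_j\le V_j:=\min(j,m)+\theta\sum_{i=1}^j\frac{U_i}{i}.$$
Hence $(1-\theta/j)V_j\le V_{j-1}+\1_{\{j\le m\}}$, with $V_0=0$. By induction, $V_j\le j/(1-\theta)$ for $j\le m$, which settles the case $n\le m$. For $j>m$, the inequality $(1-1/j)^\theta\le1-\theta/j$ gives $V_j\le(j/(j-1))^\theta V_{j-1}$. Thus $V_n\le(n/m)^\theta m/(1-\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, points 1, 2 and 4]
Fix a schedule, $n$ and a nonempty set $I$, and let $u=(\mathrm{Id}-K)^{-1}\1_I$. Then
\begin{equation}\label{dual}
u(t)=\1_I(t)+\sum_{i\ge1}a_{t,i}u(t-i),\qquad\sum_{k\in I}w_{n,k}=\sum_{t=1}^nu(t).
\end{equation}
For any class, induction on $t$ gives $u\le1/(1-\rho)$. In particular,
\begin{equation}\label{mean}
\sum_{k=1}^nw_{n,k}\le\frac n{1-\rho}.
\end{equation}

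\emph{Point 1.} By \eqref{abel}, $u\le\1_I+\rho\M u$. Lemma \ref{hl} gives the first inequality in \eqref{up1}. It says that, for each $m$, the sum of the $m$ largest influences is at most $y_1+\dots+y_m$, where
$$y_j=n\int_{(j-1)/n}^{j/n}s^{-\rho}\,ds .$$
So the influences are weakly majorized by $(y_j)$. Sums of a convex nondecreasing function respect this order \cite[Chapter 4]{MOA}. Together with Jensen's inequality, this gives
\begin{equation}\label{major}
\sum_{k=1}^n\phi(w_{n,k})\le\sum_{j=1}^n\phi(y_j)\le n\int_0^1\phi(s^{-\rho})\,ds .
\end{equation}

\emph{Smoothing.} For points 2 and 4 we replace $u$ by a majorant on which short lags act almost as the identity. For $q\in(0,1)$, put
$$v(t)=\max_{1\le s\le t}q^{t-s}u(s),\qquad g(t)=\max_{1\le s\le t}q^{t-s}\1_I(s).$$
Then $u\le v$, $g\le1$ and $\sum_tg(t)\le|I|/(1-q)$. Fix $t$, and let $s$ attain the maximum defining $v(t)$. Multiply the recursion \eqref{dual} at time $s$ by $q^{t-s}$, and use $q^{t-s}u(s-i)\le v(t-i)$. We find a profile $a\in\A$, depending on $t$, such that
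\begin{equation}\label{smooth}
v(t)\le g(t)+\sum_{i\ge1}a_iv(t-i).
\end{equation}
Moreover, $v(t-i)\le q^{-i}v(t)$ by the definition of $v$.

\emph{Point 2.} Take $h<\theta_1<\theta_2<\theta$. For $a\in\A$, the function $\chi_a(x)=x/(1-|a|+x)$ is increasing on $[0,\infty)$, with derivative at most $1/(1-\rho)$. By \eqref{index}, there is $L_0$ such that $\chi_a(\sum_{i>L_0}a_i)\le\theta_1$ for all $a\in\A$. For $L\ge1$, split
$$a_i=(a_i-a_L)_++\min(a_i,a_L),$$
and call $\alpha$ and $\beta$ the masses of the two parts. The first part vanishes for $i\ge L$, and the second is fading. Since $a_L\le1/L$, we have $\beta\le L_0/L+\sum_{i>L_0}a_i$. We can therefore fix $L$ so that
$$\frac\beta{1-\alpha}=\chi_a(\beta)\le\theta_2\qquad\text{for all }a\in\A .$$
Next fix $q$ so close to $1$ that $1-\alpha q^{-L}\ge(\theta_2/\theta)(1-\alpha)$ for all $\alpha\in[0,\rho]$. By \eqref{smooth} and \eqref{abel},
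$$v(t)\le g(t)+\alpha q^{-L}v(t)+\beta\M v(t).$$
It follows that $v\le C_0g+\theta\M v$, with $C_0=\theta/(\theta_2(1-\rho))$. Let $N=\lceil1/(1-q)\rceil$, and apply Lemma \ref{hl} to $v/C_0$ with $m=N|I|$. This proves the first inequality in \eqref{up2}, with $C_\theta=C_0N^{1-\theta}$. The second follows as in \eqref{major}.

\emph{Point 4.} By \eqref{w}, $w_{n,1}\ge\sum_{i<n}a_{i+1,i}$. The terms involve different times, so each can be brought arbitrarily close to $\bar a_i$. This proves necessity.

Conversely, let $\kappa=(1-\rho)/3$. Choose $L$ with $\sum_{i>L}\bar a_i\le\kappa$, and then $q$ with $\rho q^{-L}\le\rho+\kappa$. By \eqref{smooth},
$$v(t)\le g(t)+(\rho+\kappa)v(t)+\sum_{i>L}\bar a_iv(t-i).$$
Take $I=\{k\}$ and sum over $t$. We obtain $w_{n,k}\le\sum_tv(t)\le1/(\kappa(1-q))$.
\end{proof}

For point 3 we switch between finitely many profiles according to a Markov chain with widely separated time scales. Each profile then acts partly as a conditional expectation. Separation of scales is used in a similar way in \cite{M26,CHMNW26}, to bound the norms of maximal operators from below by means of martingales. Building a Markov operator from nested conditional expectations is a classical device; see \cite{S70}.

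\begin{proof}[Proof of Theorem \ref{main}, point 3]
Since $w_{n,k}\ge1$, we may assume that $h>0$.

\emph{Step 1: choice of the profiles.} For each $m$, choose $b^{(m)}\in\A$ whose ratio in \eqref{index} at $L=m$ is at least $h-1/m$. Along a subsequence, $b^{(m)}$ converges coordinatewise to a profile $b$, and $|b^{(m)}|\to\alpha+\beta$, where $\alpha=|b|$ and $\beta\ge0$. The ratio is nonincreasing in $L$, so for every fixed $L$,
$$\frac{\beta+\sum_{i>L}b_i}{1-\sum_{i\le L}b_i}\ge h .$$
Therefore $\beta\ge h(1-\alpha)$. Write $B_m(z)=\sum_ib_i^{(m)}z^i$ and $B(z)=\sum_ib_iz^i$. For $z\in[0,1)$, along the subsequence,
\begin{equation}\label{gen}
B_m(z)\to B(z),\qquad B_m(1)-B_m(z)\to\alpha+\beta-B(z)\ge\beta .
\end{equation}

Fix $0<\gamma<\theta<h$. Choose $q\in(0,1)$ so close to $1$ that $1-\theta(1-q)\le q^\gamma$. Fix also $\beta'\in(\theta(1-\alpha),\beta)$ and an integer $J\ge1$. We construct numbers
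$$1=z_0>z_1>\dots>z_J>z_{J+1}=0$$
and profiles $a^{(0)},\dots,a^{(J-1)}\in\A$ whose generating functions $A_j$ satisfy
\begin{equation}\label{scales}
\theta\big(1-A_j(z_J)\big)<\beta'<A_j(z_j)-A_j(z_{j+1}),\qquad0\le j<J .
\end{equation}
First choose $z_J\in(0,1)$ with $\theta(1-B(z_J))<\beta'$. Suppose that $z_{j+1}<1$ has been chosen. By \eqref{gen}, some $b^{(m)}$ satisfies \eqref{scales} with $1$ in place of $z_j$; call it $a^{(j)}$. If $j\ge1$, continuity provides $z_j\in(z_{j+1},1)$ for which \eqref{scales} holds. Finally, let $a^{(J)}$ be any member of $\A$.

\emph{Step 2: a random schedule.} On $\{0,\dots,J\}$, consider the probability law $\pi$ given by $\pi_j=(1-q)q^j$ for $j<J$ and $\pi_J=q^J$. Let $P_l$ be the Markov kernel that fixes each state $j<l$ and sends each state $j\ge l$ to the law $\pi(\,\cdot\,|\{l,\dots,J\})$. Then $\pi P_l=\pi$, $P_J=\mathrm{Id}$ and $P_lP_{l'}=P_{\min(l,l')}$. Define the Markov kernel $R=\sum_{l=0}^J(z_l-z_{l+1})P_l$. It applies $P_l$ with a random index, and the minimum of $i$ independent such indices is at least $l$ with probability $z_l^i$. Hence
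$$R^i=\sum_{l=0}^J(z_l^i-z_{l+1}^i)P_l,\qquad i\ge1 .$$
For $l\le j<J$ we have $P_l(j,l)=1-q$. Keeping only the terms with $P_J$ and $P_l$ gives
\begin{equation}\label{Ri}
R^i(j,l)\ge z_J^i\1_{\{l=j\}}+(1-q)(z_l^i-z_{l+1}^i),\qquad l\le j<J .
\end{equation}

Let $(D_t)$ be the stationary chain with kernel $R$ and marginal $\pi$, and use the profile $a^{(D_t)}$ at time $t$. Then $w_{n,k}$ is a function of $D_{k+1},\dots,D_n$. Put $W_m(j)=\E[w_{k+m,k}|D_k=j]$, which does not depend on $k$. By \eqref{w} and the Markov property,
$$W_m(j)=1+\sum_{i=1}^m\sum_{l=0}^JR^i(j,l)\,a_i^{(l)}\,W_{m-i}(l).$$
Since $w_{n,k}$ is nondecreasing in $n$, the sequence $W_m(j)$ increases to a limit $W(j)$. This limit is finite, because \eqref{mean} implies $\sum_j\pi_jW(j)\le1/(1-\rho)$. Monotone convergence, \eqref{Ri} and the second inequality in \eqref{scales} give, for $j<J$,
$$W(j)\ge1+A_j(z_J)W(j)+\beta'(1-q)\sum_{l\le j}W(l).$$
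Move the second term to the left and divide by $1-A_j(z_J)\in(0,1]$. By the first inequality in \eqref{scales},
$$W(j)\ge Y_j:=1+\theta(1-q)\sum_{l\le j}W(l).$$
Thus $Y_j\ge Y_{j-1}+\theta(1-q)Y_j$, with $Y_{-1}=1$, and so
$$W(j)\ge\big(1-\theta(1-q)\big)^{-j-1}\ge q^{-\gamma(j+1)},\qquad j<J .$$
Jensen's inequality yields $\E\phi(w_{n,k})\ge\sum_j\pi_j\phi(W_{n-k}(j))$. Consequently,
$$\liminf_{n\to\infty}\E\Big[\frac1n\sum_{k=1}^n\phi(w_{n,k})\Big]\ge\sum_{j<J}(q^j-q^{j+1})\,\phi\big(q^{-\gamma(j+1)}\big)\ge\int_{q^J}^1\phi(s^{-\gamma})\,ds .$$

\emph{Step 3: a single deterministic schedule.} Call a finite schedule a \emph{word}. The \emph{value} of a word of length $N$ is $N^{-1}\sum_{k\le N}\phi(w_{N,k})$. In Step 2, some realization of the chain does at least as well as the expectation. Letting $J\to\infty$ and then $\gamma\uparrow h$, we obtain words of lengths $N_1,N_2,\dots$ whose values have lower limit at least $\int_0^1\phi(s^{-h})\,ds$.

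If a word of length $N$ occupies the times $r+1,\dots,r+N\le n$ of a longer schedule, backward induction in \eqref{w} shows that
\begin{equation}\label{concat}
w_{n,r+k}\ge w_{N,k}^{\rm word},\qquad1\le k\le N .
\end{equation}
Now concatenate the words in order, repeating the $m$-th at least $mN_{m+1}$ times. For every $m_0$, the proportion of $\{1,\dots,n\}$ covered by complete copies of words with index at least $m_0$ tends to $1$. Together with \eqref{concat} and $\phi\ge0$, this proves \eqref{low}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pmcd}]
Proposition \ref{mart} and Hoeffding's lemma give $\ln\E[e^{td_k}|\F_{k-1}]\le t^2M^2w_{n,k}^2/8$. Hence
\begin{equation}\label{azuma}
\P(\pm S_n\ge x)\le\exp\Big(-\frac{2x^2}{M^2\sum_kw_{n,k}^2}\Big),
\end{equation}
and $C=\Gamma_2$ is admissible when it is finite.

Conversely, assume \eqref{mcd}. Repeat a word of length $N$ exactly $m$ times, let $n=mN$, and take symmetric $\pm1$ noise in \eqref{linsum}, so that $M=2$. By \eqref{concat} and integration of the tail bound, for $t>0$,
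$$\prod_{k=1}^N\cosh^m(tw_{N,k})\le\E e^{tS_n}\le1+t\sqrt{2\pi Cn}\,e^{Cnt^2/2}.$$
Take logarithms, divide by $m$ and let $m\to\infty$. This gives $\sum_k\ln\cosh(tw_{N,k})\le CNt^2/2$. Letting $t\to0$, we get $\sum_kw_{N,k}^2\le CN$, so $C\ge\Gamma_2$. The other assertions follow from Corollary \ref{gamma}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{psuper}]
Let $\rho=1/2$. In \eqref{major} we have $y_1=2\sqrt n$. Applying Jensen's inequality only for $j\ge2$ gives $\sum_kw_{n,k}^2\le4n+n\ln n$, and \eqref{azuma} concludes.

Let $\rho>1/2$, and assume $M=1$ by scaling. Put $\phi(x)=x^2/8$ for $x\le4$ and $\phi(x)=x-2$ for $x\ge4$. This function is convex and nondecreasing. A centered variable $Z$ with values in an interval of length $1$ satisfies $\ln\E e^{xZ}\le\phi(x)$. Indeed, this is Hoeffding's lemma for $x\le4$, and $xZ\le4Z+x-4$ for $x\ge4$. By Proposition \ref{mart} and \eqref{up1}, for $t>0$,
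$$\ln\E e^{\pm tS_n}\le n\int_0^\infty\phi(ts^{-\rho})\,ds=4\kappa n\Big(\frac t4\Big)^{1/\rho},\qquad\kappa=\frac{\rho^2}{(1-\rho)(2\rho-1)} .$$
Markov's inequality with $t=4n^{-\rho}(\rho x/\kappa)^{\rho/(1-\rho)}$ gives \eqref{super}. For the last assertion, use \eqref{up2} in place of \eqref{up1}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pbern}]
Put $v=V\sum_kw_{n,k}^2$ and $b=M\max_kw_{n,k}$. Expanding the exponential as in \cite{DF24}, Proposition \ref{mart} gives, for $0\le t<1/b$,
$$\E[e^{\pm td_k}|\F_{k-1}]\le1+\frac{t^2Vw_{n,k}^2}{2(1-tb)},\qquad\E e^{\pm tS_n}\le\exp\Big(\frac{t^2v}{2(1-tb)}\Big).$$
The choice $t=x/(v+bx)$ yields $\P(\pm S_n\ge x)\le\exp(-x^2/(2(v+bx)))$. Both upper bounds now follow from points 4 and 1 of Theorem \ref{main}.

Conversely, let the noise in \eqref{linsum} have density $e^{-|y|}/2$. Then $\E G_k^l\le2^ll!$, so we may take $V=8$ and $M=2$. By symmetry and independence, $\P(S_n\ge x)\ge\frac14e^{-x/w_{n,k}}$ for every $k$. Letting $x\to\infty$ in \eqref{bern} gives $w_{n,k}\le2C$. By point 4, the envelope is summable.
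\end{proof}

\begin{proof}[Proof of Proposition \ref{pfn}]
We use Fuk's inequality \cite[Corollary $3'$]{F73}. If $\E[d_k^2|\F_{k-1}]$ and $\E[|d_k|^p|\F_{k-1}]$ are bounded by constants whose sums over $k$ are $v$ and $b$ respectively, then
$$\P(|S_n|\ge x)\le2\Big(1+\frac2p\Big)^p\frac b{x^p}+2\exp\Big(-\frac{2x^2}{(p+2)^2e^pv}\Big).$$
By Proposition \ref{mart} we may take $v\le n\Gamma_2V\le n\Gamma_pV$ and $b\le n\Gamma_pA$. This proves sufficiency.

Conversely, apply \eqref{fn} with $x=1$ to the noise in \eqref{test}. The exponential term is $o(\eta)$ as $\eta\to0$, so $\sum_kw_{n,k}^p\le2^pCn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chernoff}]
By \eqref{Lambda}, $\Lambda$ is continuous, $\Lambda(0)=0$ and $\Lambda(t)\ge\ln\cosh t$. For $0<t\le r\le\infty$, put
$$z_r(t)=\frac1\rho(\sinh t)^{1/\rho}\int_t^r(\sinh\tau)^{-1-1/\rho}\,d\tau .$$
Then $\rho\,z_r'(t)\sinh t=z_r(t)\cosh t-1$. The substitution $s=(\sinh t/\sinh\tau)^{1/\rho}$ shows that $z_\infty=e^{-\Lambda}$. Therefore
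\begin{equation}\label{ode}
\Lambda(t)=\Psi\big(t,\Lambda'(t)\big)\quad(t>0),\qquad\text{where }\ \Psi(\mu,y)=\ln(\cosh\mu+\rho y\sinh\mu).
\end{equation}
On $[0,\infty)^2$ the function $\Psi$ is nonnegative and nondecreasing in $y$, and $\partial_\mu\partial_y\Psi=\rho e^{-2\Psi}>0$.

\emph{Step 1: an entropy bound.} The walk $-T_n$ also satisfies \eqref{walk}, so it suffices to treat $T_n$. Let $\Q$ have density $e^{tT_n}/\E e^{tT_n}$ with respect to $\P$, and let $H$ be its relative entropy. Put $x(k)=\E_\Q X_k$ and $y(k)=\max(x(k),0)$. We have $y(k)<1$, since $\E X_k=0$ and $\Q$ is equivalent to $\P$. Also,
\begin{equation}\label{gibbs}
\ln\E e^{tT_n}=t\sum_{k=1}^nx(k)-H .
\end{equation}
Let $\mu_1,\dots,\mu_n\ge0$. By convexity, $e^{\mu_kX_k}\le\cosh\mu_k+X_k\sinh\mu_k$. So by \eqref{walk} the variable
$$Z=\prod_{k=1}^n\frac{e^{\mu_kX_k}}{\cosh\mu_k+b_k\sinh\mu_k}$$
satisfies $\E Z\le1$. The entropy inequality then gives $H\ge\E_\Q\ln Z$. By \eqref{abel}, $\E_\Q b_k\le\rho\M y(k)$. Hence, by concavity of the logarithm,
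$$H\ge\sum_{k=1}^n\big(\mu_kx(k)-\Psi(\mu_k,\M y(k))\big).$$
Apply this with $\mu_k$ replaced by $0$ wherever $x(k)<0$. Since $\Psi\ge0$, we obtain, for all $\mu_1,\dots,\mu_n\ge0$,
\begin{equation}\label{entropy}
H\ge\sum_{k=1}^n\big(\mu_ky(k)-\Psi(\mu_k,\M y(k))\big).
\end{equation}

\emph{Step 2: rearrangement.} Let $\bar y_j=(y_1^*+\dots+y_j^*)/j$. This is a nonincreasing sequence in $[0,1)$. Put $\Lambda^*(s)=\max_{\mu\ge0}(\mu s-\Lambda(\mu))$ for $s\in[0,1)$; the maximum exists because $\Lambda\ge\ln\cosh$. Let $\nu_j$ be the largest maximizer for $s=\bar y_j$. Then $\nu_j$ is nonincreasing in $j$. Moreover, $\Lambda(\nu_j)=\Psi(\nu_j,\bar y_j)$. This is trivial if $\nu_j=0$, and otherwise it follows from $\Lambda'(\nu_j)=\bar y_j$ and \eqref{ode}.

In \eqref{entropy}, take $\mu_k=\nu_j$ when $y(k)$ has rank $j$, breaking ties arbitrarily. Since $\partial_\mu\partial_y\Psi>0$, exchanging the second arguments of two oppositely ordered pairs does not decrease a sum of values of $\Psi$. With Lemma \ref{hl}, this gives
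$$\sum_k\Psi(\mu_k,\M y(k))\le\sum_j\Psi\big(\nu_j,(\M y)_j^*\big)\le\sum_j\Psi(\nu_j,\bar y_j)=\sum_j\Lambda(\nu_j).$$
Set $\bar y_0=0$, so that $y_j^*=j\bar y_j-(j-1)\bar y_{j-1}$. Then
$$H\ge\sum_{j=1}^n\big(\nu_jy_j^*-\Lambda(\nu_j)\big)\ge\sum_{j=1}^n\big(j\Lambda^*(\bar y_j)-(j-1)\Lambda^*(\bar y_{j-1})\big)=n\Lambda^*(\bar y_n).$$
The right side is at least $t\sum_kx(k)-n\Lambda(t)$. By \eqref{gibbs}, the bound is proved.

\emph{Step 3: the classical elephant.} Here $E_n(t)=\E e^{tT_n}$ satisfies $E_1=\cosh t$ and $E_{n+1}=E_n\cosh t+(\rho/n)E_n'\sinh t$. By the bound just proved and $|E_n'|\le nE_n$, the series $\Phi(z,t)=\sum_{n\ge1}E_n(t)z^{n-1}$ may be differentiated termwise for $t>0$ and $|z|<e^{-\Lambda(t)}$. The recursion gives
$$(1-z\cosh t)\,\partial_z\Phi-\rho\sinh t\;\partial_t\Phi=\Phi\cosh t .$$
For finite $r$, the curve $t\mapsto(z_r(t),t)$, $0<t\le r$, stays in this domain. The last equation shows that $\Phi\cdot(\sinh t)^{1/\rho}$ is constant along it. Since $z_r(r)=0$,
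$$\Phi(z_r(t),t)=\cosh r\,\Big(\frac{\sinh r}{\sinh t}\Big)^{1/\rho}.$$
As $r\to\infty$, the right side tends to infinity while $z_r(t)\uparrow e^{-\Lambda(t)}$. So the radius of convergence of $\Phi(\cdot,t)$ is exactly $e^{-\Lambda(t)}$, which is the last assertion.
\end{proof}

\end{document}
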